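# Sharp Error and Power Limits of the Dependency-Aware T-Rex Selector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependency-aware T-Rex (*T-Rex+DA*) selector aims to control the false discovery rate (FDR) when the candidate variables form highly correlated groups. It penalizes a variable that enters the forward selection path together with a member of its group, and it trusts a variable that enters alone. We ask how often such a lone variable is the right one. For a Gaussian group that the dendrogram cutoff keeps together, we prove that a wrong member is selected with asymptotic probability at most $2\bar F(d)$. Here $\bar F$ is the Gaussian tail and $d$ is the standardized distance from the active variable to its nearest neighbor. The bound is sharp and involves no multiplicity correction, even for groups of nearly exponential size. Power obeys a different limit, which depends on the number of dummies and does not improve with the signal strength. For tight groups of size $Q$, its average over the position of the active variable is asymptotically at most $1/Q$. We also determine the exact limiting FDR and power for nearly collinear blocks, which yields an arcsine law in the Toeplitz case. Finally, we show that calibrating the cutoff can raise the FDR to $1/2$ even when the active variable is easy to identify.

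**Index Terms.** T-Rex selector, false discovery rate, correlated variables, least angle regression, Gaussian measure.

## I. Introduction

In gene expression analysis, genetic fine-mapping and index tracking, a relevant variable typically has several highly correlated neighbors. Detecting the group is often easy, while naming its relevant member is hard. A method that controls the false discovery rate (FDR) [1], [2] for individual variables must recognize when the data do not single out a member.

The *T-Rex* selector [3] lets the variables compete with random dummies in early terminated runs of least angle regression (LARS) [4], and keeps those that are included in most runs. Machkour, Muma and Palomar [5] adapted it to dependent variables. Their *T-Rex+DA* selector clusters the variables and penalizes each one whose inclusion frequency resembles that of another member of its cluster. They state that every nested family of groups then gives FDR control, and this principle is applied in [6]. The penalty is motivated by [5, Thm. 1], which concerns two variables that are both included. However, the discoveries come from the opposite event, in which one variable is included and its neighbors are not.

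We therefore ask: *how often is the lone variable of a group the wrong one, and how often is the right one alone?* To our knowledge, neither probability has been studied for this selector. Koka and Muma [7] remark that it can be conservative and observe in simulations that its FDR grows with the dependence.

The closest theory concerns the Lasso. Support recovery results [8] pay for the number of null variables through a union bound. Limit laws for nearly singular designs [9] and for sign patterns [10] treat a fixed dimension. Faletto and Bien [11] prove that each of two nearly identical proxies is picked with probability tending to $1/2$. Bounds without a multiplicity correction are known for verifying the largest of several Gaussian means [12], [13], but they require the winner to beat every rival by a prescribed margin. The *T-Rex+DA* selector checks no such margin.

Let $\bar F$ be the standard Gaussian tail function. For unit noise variance, $n$ samples, and an active variable with coefficient $\beta$ whose largest absolute correlation with another member of its group is $\rho_{\max}$, define the *resolution*
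$$d_n:=\beta\sqrt{2n(1-\rho_{\max})}.\tag{1}$$
Our contributions are as follows.

1. If the group is kept together, a wrong member is selected with probability at most $2\bar F(d_n)+o(1)$, whatever the size and correlation structure of the group (Theorem 2). This rests on a sharp Gaussian inequality (Theorem 1).
2. The probability of selecting the right member has a ceiling that involves neither $\beta$ nor $n$ (Theorem 3). For groups that are connected by correlations of at least $\rho$, beating a random guess by a fixed margin takes a number of dummies exponential in $1/(1-\rho)$ (Corollary 1).
3. We find the exact limiting FDR and power for nearly collinear blocks (Theorem 4), and the exact resolution required for FDR control (Corollary 2).
4. We show that the fully calibrated selector can have FDR near $1-1/Q$ for blocks of size $Q$. A cutoff inside a group gives a limiting FDR of at least $1/2$ even when $d_n\to\infty$ (Theorem 5). Hence [5, Thms. 2 and 3] do not hold without further assumptions.

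*Organization:* Section II recalls the selector. Section III gives the error and power bounds. Section IV derives the exact limits and examines the calibration. Section V treats Toeplitz blocks, and Section VI concludes.

## II. The T-Rex+DA Framework

### A. Data Model, FDR and TPR

We observe
$$y=\sum_{j=1}^p\beta_jz_j+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),$$
and the selector receives the columns $x_j:=z_j/\|z_j\|$. Dummies are independent standard Gaussian vectors, scaled in the same way. We omit centering, which amounts to replacing $n$ by $n-1$.

Let $\mathcal A:=\{j:\beta_j\ne0\}$, and let $\widehat{\mathcal A}$ be the selected set. The FDR is the mean of the false discovery proportion $\mathrm{FDP}:=|\widehat{\mathcal A}\setminus\mathcal A|/(|\widehat{\mathcal A}|\vee1)$. The true positive rate (TPR) is the mean of $|\widehat{\mathcal A}\cap\mathcal A|/|\mathcal A|$.

We write $\varphi$ for the standard Gaussian density and $\gamma$ for the standard Gaussian measure. "Whp" means with probability tending to one.

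### B. The T-Rex+DA Selector

Experiment $k\in\{1,\dots,K\}$ appends $L$ dummies and runs LARS until $T$ of them have entered. Let $\mathcal C_{k,L}(T)$ be the set of original variables that have entered by then. The relative occurrence $\Phi_{T,L}(j)$ is the fraction of these sets that contain $j$. For $K=\infty$, it is the inclusion probability given the data.

A cutoff of the correlation dendrogram partitions the variables, and $\mathrm{Gr}(j)$ consists of the other members of the cluster of $j$. Following [5], put
$$\Phi^{\rm DA}_{T,L}(j):=\frac{\Phi_{T,L}(j)}{2-\min_{l\in \mathrm{Gr}(j)}|\Phi_{T,L}(j)-\Phi_{T,L}(l)|},$$
where the denominator is $2$ if $\mathrm{Gr}(j)=\varnothing$. At voting level $v\in[1/2,1)$, the selected set is $\{j:\Phi^{\rm DA}_{T,L}(j)>v\}$.

The calibration returns a largest selected set among the parameter values whose estimate $\widehat{\rm FDP}$ is at most the target $\alpha$. We need only two facts about it. It always examines $(T,v)=(1,1/2)$, and there a nonempty selected set satisfies
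$$\widehat{\rm FDP}\le\frac1{|\widehat{\mathcal A}|}\Big[\sum_{j\in\widehat{\mathcal A}}\big(1-\Phi^{\rm DA}_{1,L}(j)\big)+\frac pL\Big].\tag{2}$$

## III. Methodology and Main Theoretical Results

We first reduce the ensemble of experiments to a single LARS path. We then prove a Gaussian inequality and state the bounds on error and power.

### A. Preliminaries

We assume that LARS meets no ties. Let $r(\lambda)$ be the residual of the dummy-free path at correlation level $\lambda$. Its active set $S=S(\lambda)$ grows as $\lambda$ decreases. All columns satisfy $|x_j^\top r(\lambda)|\le\lambda$, and the active ones attain equality with fixed signs $\sigma_S$. Thus
$$r(\lambda)=P_S^\perp y+\lambda X_S(X_S^\top X_S)^{-1}\sigma_S,\tag{3}$$
where $P_S^\perp$ projects onto the orthogonal complement of the active columns. Deleting columns that are inactive at $\lambda$ leaves the path above $\lambda$ unchanged.

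By (3), the ratio $\lambda/\|r(\lambda)\|$ is nondecreasing in $\lambda$. The sum $\sum_{j\in S}\sigma_j\hat\beta_j$ of the signed LARS coefficients starts at zero and grows along the path. Since $r^\top(y-r)$ is $\lambda$ times this sum,
$$\|r(\lambda)\|^2\le r(\lambda)^\top y.\tag{4}$$

Let $N$ be the total number of dummies that the algorithm may use, all drawn in advance. For fixed $L$, we have $N=KL$. Let $\lambda^*$ be the largest $\lambda$ at which one of these dummies $\mathring x$ satisfies $|\mathring x^\top r(\lambda)|\ge\lambda$, and put $\mathcal C^*:=S(\lambda^*)$.

**Lemma 1.** *If $\mathrm{Gr}(j)\cap\mathcal C^*\neq\varnothing$, then $j$ is not selected for any $(v,T,L)$.*

*Proof.* Each experiment follows the dummy-free path until its first dummy enters. Hence $\Phi_{T,L}=1$ on $\mathcal C^*$, and $\Phi^{\rm DA}_{T,L}(j)\le\Phi_{T,L}(j)/(1+\Phi_{T,L}(j))\le1/2$. ∎

Now consider a group $G$ of $Q\ge2$ variables. Let $\mathcal E$ be the event that the final cutoff *keeps $G$ together*, meaning that $G\setminus\{j\}\subseteq\mathrm{Gr}(j)$ for all $j\in G$. The parameters $v,T,L$ and the cutoff may depend on the data in any way, and the groups may overlap as in [6].

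**Assumption 1.** All quantities may vary with $n\to\infty$.

1. The rows of $[z_j]_{j\in G}$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=(\rho_{jl})$ is a positive definite correlation matrix. This block, the matrix of remaining columns, and $\epsilon$ are independent. The group has one active variable $a$, with coefficient $\beta>0$.
2. $\mathbb E\|z_j\|^2=n$ for all $j$, and $\mathbb E\|y\|^2=O(n)$.
3. There are integers $m$ with $mN\to\infty$ such that $|\mathcal C^*\setminus G|<m$ whp, and
$$m\log p+\log N=o(n\beta^2),\qquad \Big(\sum_j|\beta_j|\Big)^2\log(mN)=o(n).$$

The third condition says that the signal is detectable and that the paths terminate early. It allows $Q$ and $p$ to be nearly exponential in $n$. For example, take $M$ Gaussian blocks of size $Q$, further independent Gaussian nulls, and $N\ge p$. By exchangeability, each independent null precedes all dummies with probability at most $1/(N+1)$. So $|\mathcal C^*\setminus G|<m$ whp as soon as $m-(M-1)Q\to\infty$.

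### B. A Gaussian Inequality for Lone Variables

Represent the members of $G$ by distinct points $u_j$ of a Euclidean space, with $u_a=0$. For $0\le t\le d<\infty$, define
$$\mathcal V_j(d,t):=\Big\{g:\ (g-du_j)^\top(u_l-u_j)\le\tfrac t2\|u_l-u_j\|^2\ \text{ for all } l\in G\Big\},$$
$$\theta:=\gamma(\mathcal V_a(d,t)),\qquad\omega:=\sum_{j\ne a}\gamma(\mathcal V_j(d,t)).$$
We will see that $\mathcal V_j(d,t)$ is the set of noise values for which $j$ is alone, with $d$ measuring the signal and $t$ the termination level. Note that $\theta$ does not depend on $d$.

**Theorem 1 (Nearest neighbor bound).** *With $\Delta:=\min_{j\ne a}\|u_j\|$,*
$$\omega\le(1-\theta)\,\frac{\bar F\big((d-t/2)\Delta\big)}{\bar F(t\Delta/2)}.$$
*Equality holds if the set of nonzero points is $\{u\}$ or $\{u,-u\}$.*

*Proof.* Put $b:=d-t$. For $j\ne a$, put $\nu_j:=\|u_j\|$ and $Y_j:=g^\top u_j/\nu_j-t\nu_j/2$, where $g$ is standard Gaussian. Among $j\ne a$, let $J$ maximize $\nu_jY_j$ and let $I$ maximize $Y_j$, with ties broken in a fixed order.

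The set $\mathcal V_j(t,t)$ is where $j$ maximizes $g^\top u_l-t\|u_l\|^2/2$ over $l\in G$. In particular, $\mathbb P(Y_I>0)=1-\theta$. Since $\mathcal V_j(d,t)=\mathcal V_j(t,t)+bu_j$, shifting each set back gives
$$\omega=\mathbb E\big[\exp(-b\nu_JY_J-bd\nu_J^2/2);\ Y_I>0\big].$$
On $\{Y_I>0\}$ we have $\nu_JY_J\ge\nu_IY_I>0$ and $Y_J\le Y_I$, so that $\nu_J\ge\nu_I$. Replacing $J$ by $I$ therefore cannot decrease the integrand, and
$$\omega\le\sum_{j\ne a}\mathbb E\Big[\frac{\varphi(\zeta_j+b\nu_j)}{\varphi(\zeta_j)};\ I=j,\ Y_j>0\Big],\qquad \zeta_j:=g^\top u_j/\nu_j.$$

Condition on the component of $g$ orthogonal to $u_j$. Each difference $Y_j-Y_l$ is nondecreasing in $\zeta_j$. Hence the event in the $j$th term is either empty or an upper half-line in $\zeta_j$ with endpoint $x\ge t\nu_j/2$. The conditional mean of the integrand on this half-line is $\bar F(x+b\nu_j)/\bar F(x)$. Because $\bar F$ is decreasing and log-concave, this is at most $\bar F(t\Delta/2+b\Delta)/\bar F(t\Delta/2)$. The probabilities of the events sum to $1-\theta$, which proves the bound.

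In the two stated cases, each $\mathcal V_j(d,t)$ with $j\neq a$ has measure $\bar F((d-t/2)\Delta)$, and $1-\theta=(Q-1)\bar F(t\Delta/2)$. ∎

In words, given that the right variable is not alone, a wrong one is no more likely to be alone than it would be with only the nearest neighbor present.

**Remark 1.** The shift computation is familiar from the Gaussian representation of the Wills functional [14], and conditioning on a half-line is standard in selective inference [13], [15]. The comparison of $J$ with $I$ is what makes the bound sharp. Applying [13, Thm. 2] directly to the scores $g^\top u_l-d\|u_l\|^2/2$ gives only
$$\omega\le2\bar F\big(\tfrac12(d-t)\min_{j\ne l}\|u_j-u_l\|\big).$$
At $t=0$ this loses at least a factor of two in the argument, and it becomes trivial as two null variables approach each other.

### C. The Probability of Selecting a Wrong Member

**Theorem 2 (Error bound without multiplicity).** *Under Assumption 1, with $d_n$ as in (1),*
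$$\mathbb P\big(\mathcal E,\ \widehat{\mathcal A}\cap(G\setminus\{a\})\ne\varnothing\big)\le2\bar F(d_n)+o(1).$$

The proof is given in Appendix B, and Corollary 2 shows that the bound is attained. Thus a resolution of $1.96$ suffices for an error probability of $5\%$, whether the active variable has two neighbors or a million. If all variables lie in a fixed number of such groups, each kept together, then the FDR is at most the sum of their bounds.

### D. The Power Ceiling

For $Z\sim\mathcal N(0,\Sigma)$, let
$$\Theta_a(s):=\mathbb P\big(Z_l-\rho_{al}Z_a\le s(1-\rho_{al})\text{ for all }l\in G\big).$$
This is the probability that $Z_a$ is the largest coordinate, given $Z_a=s$.

**Theorem 3 (Power ceiling).** *Under Assumption 1, for every fixed $\varepsilon>0$,*
$$\mathbb P(\mathcal E,\ a\in\widehat{\mathcal A})\le\Theta_a(s_n)+o(1),\qquad s_n:=(1+\varepsilon)\sqrt{2\log(mN)}.$$

The proof is given in Appendix B. Loosely speaking, once $a$ has entered, LARS absorbs all of its signal above the termination level. Whether a neighbor also enters is then decided by the noise.

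**Corollary 1.** *Suppose that Assumption 1 holds, with a common $m$, for every sequence of choices of $a\in G$. Suppose also that the pairs with $|\rho_{jl}|\ge\rho_{\rm link}\geq 0$ form a connected graph on $G$. Then*
$$\frac1Q\sum_{a\in G}\mathbb P_a(\mathcal E,\ a\in\widehat{\mathcal A})\le\frac1Q+(1+\varepsilon)\sqrt{\frac{\log(mN)}{\pi}}\,\arccos\rho_{\rm link}+o(1).$$

*Proof.* Sign changes of the columns and of $y$ do not affect the selector. We may therefore take a rooted spanning tree whose edge correlations are at least $\rho_{\rm link}$. The density of $\max_lZ_l$ is $\varphi(s)\sum_a\Theta_a(s)$, and each $\Theta_a$ is nondecreasing. Using the tree bound of Hunter [16], we obtain
$$\bar F(s)\sum_a\Theta_a(s)\le\mathbb P(\max_lZ_l>s)\le\bar F(s)+\sum_{j\text{ parent of }l}\mathbb P(Z_l>s\ge Z_j).$$
By Plackett's formula [17], each summand equals
$$\frac1{2\pi}\int_{\rho_{jl}}^1\frac{e^{-s^2/(1+x)}}{\sqrt{1-x^2}}\,dx\le\frac{\varphi(s)}{\sqrt{2\pi}}\arccos\rho_{\rm link}.$$
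Now use $\varphi(s)/\bar F(s)\le s+1/s$ and Theorem 3 with $\varepsilon/2$. ∎

The best $\rho_{\rm link}$ is the correlation at which single linkage completes the group. If $(1-\rho_{\rm link})\log(mN)\to0$, then the selector finds the active variable asymptotically no more often than a uniform guess within the group, however large $d_n$ is.

## IV. Exact FDR and the Effect of Calibration

### A. The Limit Law

**Assumption 2.** The numbers $M$, $Q$ and $K$ are fixed, and $p=MQ$. The variables form $M$ independent Gaussian blocks as in Assumption 1.1, with common $\Sigma$, $a$ and $\beta$. Put $B:=\sqrt n\beta$.

1. For some $\delta\to0$ and distinct points $u_j$ with $u_a=0$, we have $2(1-\rho_{jl})/\delta^2\to\|u_j-u_l\|^2$.
2. $B\to\infty$ and $\beta=O(1)$. If $M>1$, then $\beta\to0$.
3. $\log L=o(n)$ and $\limsup\sqrt{2\log L}/B<1$.
4. $B\delta\to d\in[0,\infty]$ and $\delta\sqrt{2\log L}\to t<\infty$.

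Every configuration of points can occur. To see this, take the Gram matrix of the normalized vectors $e_0+\delta u_j+\delta^2e_j$, where $e_0,e_1,\dots,e_Q$ are orthonormal and orthogonal to all $u_j$. For $d=\infty$, we keep $\mathcal V_a$ and set $\mathcal V_j=\varnothing$ for $j\ne a$.

Say that a block has *outcome $j$* if every set $\mathcal C_{k,L}(1)$ meets it in exactly $\{j\}$. Say that it is *blocked* if at least two of its members lie in $\mathcal C^*$.

**Theorem 4 (Exact FDR and TPR).** *Under Assumption 2, whp every block either has an outcome or is blocked. The blocks are asymptotically independent, and outcome $j$ has limiting probability $\gamma(\mathcal V_j(d,t))$.*

*If the clusters are the blocks, $L\ge p/\alpha$, and $(v,T)$ is calibrated, then*
$$\mathrm{TPR}\to\theta,\qquad\mathrm{FDR}\to\frac{\omega}{\omega+\theta}\Big[1-(1-\omega-\theta)^M\Big],$$
*where the last expression is zero if $\omega+\theta=0$.*

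The proof is given in Appendix C.

**Corollary 2 (Resolution required for FDR control).** *In Theorem 4, let $t=0$, as is the case for bounded $L$. Scale the points so that $\Delta=1$, which gives $d=\lim d_n$. The largest limiting FDR over all $Q$ and all configurations is*
$$1-\big(1-2\bar F(d)\big)^M.$$
*Hence the limiting FDR is at most $\alpha$ for every configuration if and only if $2\bar F(d)\le1-(1-\alpha)^{1/M}$.*

*Proof.* The limiting FDR is at most $1-(1-\omega)^M$, the probability of at least one wrong outcome. Theorem 1 gives $\omega\le2\bar F(d)$. For the points $\{0,u,-u\}$ we have $\theta=0$ and $\omega=2\bar F(d)$, so both inequalities are equalities. ∎

### B. Calibrating the Cutoff

Algorithm 1 of [5] also chooses the cutoff so as to maximize the number of discoveries. This does not prevent errors at low resolution, and it creates new ones at high resolution.

**Theorem 5 (Failure of the calibrated selector).** *Consider the model of Assumption 2.*

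*(i) Let $d=0$ and $M\ge1/\alpha$. Choose $L$ by any rule from a fixed finite set of integers that are at least $p$, and calibrate $v$, $T$ and the cutoff. Then the FDR, averaged over the $Q^M$ positions of the active variables, tends to $1-1/Q$.*

*(ii) Let $d=\infty$, $M=1$ and $G=\{a,1,2\}$, with $\|u_1\|=\|u_2\|=1$ and $u_1^\top u_2\in(1/2,1)$. Fix $L>3/\alpha$. If $v$, $T$ and the cutoff are calibrated, then $\liminf\mathrm{FDR}\ge1/2$. The same holds for any $K=K_n\le\infty$ if the clusters are fixed to $\{a\},\{1,2\}$, $T=1$, and $v$ is the smallest feasible level.*

The proof is given in Appendix D. Part (ii) holds along every sequence with $\delta\to0$ and $B\delta\to\infty$. A diagonal argument therefore gives, for each $\varepsilon>0$, a *fixed* positive definite $\Sigma$ and a fixed $\beta$ with $\liminf_n\mathrm{FDR}\ge1/2-\varepsilon$. In that model, thresholded least squares identifies the active variable whp.

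**Remark 2.** The groups in (ii) are nested, so (ii) contradicts [5, Thms. 2 and 3] as stated in the arXiv version. Their proof ends by invoking [3], where null variables are assumed to be included in the same way as dummies. A null variable that is correlated with an active one need not behave in this way.

## V. Toeplitz Blocks

The simulations in [5] use $\rho_{jl}=\rho^{|j-l|}$. As $\rho\to1$, take $\delta^2=2(1-\rho)$. Then $\|u_j-u_l\|^2=|j-l|$, and
$$d=\lim\beta\sqrt{2n(1-\rho)},\qquad t=2\lim\sqrt{(1-\rho)\log L}.$$
On the two sides of $a$, the values $g^\top u_l$ form independent standard Gaussian random walks. Theorem 4 gives
$$\mathrm{TPR}\to\pi_{a-1}\pi_{Q-a},$$
where $\pi_q$ is the probability that such a walk stays below the line of slope $t/2$ for $q$ steps. By the Sparre Andersen theorem [18, Ch. XII.7],
$$\sum_{q\ge0}\pi_qx^q=\exp\sum_{i\ge1}\frac{x^i}{i}\Big(1-\bar F\big(t\sqrt i/2\big)\Big).$$
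For $t=0$, the power follows the discrete arcsine law:
$$\mathrm{TPR}\to\binom{2a-2}{a-1}\binom{2Q-2a}{Q-a}4^{-(Q-1)}\qquad\text{for every }d\in[0,\infty].$$
For the block size $Q=5$ of [5], this equals $35/128$ at either end and $9/64$ in the middle. Yet for $d=\infty$, the first member to enter the path is the active one whp.

**Remark 3.** The power ceiling comes from the level at which the penalty is evaluated. The proof of the limit law uses the dummies only through that level. For $d<\infty$, suppose that one instead selects the variables that are alone in their blocks at half the level of the first LARS knot. The same proof applies with $t=d/2$. Then $\theta\to1$ as $d\to\infty$, and Theorem 1 still gives $\omega\le\bar F(3d\Delta/4)/\bar F(d\Delta/4)$ for every $Q$.

## VI. Conclusion

The dependency-aware penalty operates on two scales. Errors within a group are governed by $n\beta^2(1-\rho)$ and need no correction for the size of the group. Power is governed by $(1-\rho)\log L$. In practice, the cutoff should keep correlated groups together, and a discovery should be attributed to an individual variable only if the resolution (1) is large enough. Our statistical results are asymptotic and concern LARS with Gaussian groups that contain one active variable. They do not bound false discoveries in groups without any signal.

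## Appendix: Proofs and Technical Lemmas

Write $B:=\sqrt n\beta$, $r^*:=r(\lambda^*)$ and $c^*:=\lambda^*/\|r^*\|$. For $j\in G$, write $z_j=Wh_j$, where $W$ is an $n\times Q$ standard Gaussian matrix and $h_j^\top h_l=\rho_{jl}$. Let $\Pi_j$ be the projection onto $h_j^\perp$.

For $l\ne j$, write $z_l=\rho_{jl}z_j+\tau_{jl}w_{jl}$ with $\tau_{jl}:=(1-\rho_{jl}^2)^{1/2}$. The vector $w_{jl}$ is standard Gaussian and independent of $z_j$. Finally, put $\hat\rho_{jl}:=x_j^\top x_l$.

### A. Technical Lemmas

**Lemma 2.** *If $\log Q=o(n)$, then uniformly in $j\ne l$ in $G$,*
$$\|z_l\|=\sqrt n(1+o_P(1)),\qquad 1-\hat\rho_{jl}=(1-\rho_{jl})(1+o_P(1)).$$

*Proof.* By a union bound, the Gram matrices of all pairs $(z_j,w_{jl})/\sqrt n$ tend to the identity uniformly. This gives the claim on the norms and $\hat\rho_{jl}=\rho_{jl}+o_P(1)$, which suffices if $\rho_{jl}<0$. Taking determinants gives $1-\hat\rho_{jl}^2=(1-\rho_{jl}^2)(1+o_P(1))$. For $\rho_{jl}\ge0$, divide by $1+\hat\rho_{jl}$. ∎

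**Lemma 3.** *For $1\le m<n$ and $x>0$,*
$$\mathbb P\big(|\mathcal C^*|\le m,\ \sqrt n\,c^*>\sqrt{2\log(mN)}+x\big)\le6e^{-x^2/2}.$$
*Moreover, $\|r^*\|\le\|\epsilon\|+c^*\sum_j|\beta_j|\,\|z_j\|$ whenever $r^*\neq0$.*

*Proof.* Condition on the data, and put $c:=(\sqrt{2\log(mN)}+x)/\sqrt n$. The levels $\lambda\le\|y\|$ with $|S(\lambda)|\le m$ and $\lambda\ge c\|r(\lambda)\|$ form an interval. On its closure, the path has at most $m+1$ linear pieces, and $r\ne0$ almost surely.

The function $|\mathring x^\top r(\lambda)|-\lambda$ is convex on each piece. If $\lambda^*$ lies in the interval, then some dummy satisfies $|\mathring x^\top r|\ge\lambda\ge c\|r\|$ at one of at most $m+2$ endpoints. By the spherical cap bound, this has probability at most $2(m+2)Ne^{-nc^2/2}\le6e^{-x^2/2}$.

For the second claim, (4) gives $\|r^*\|^2\le\|r^*\|\|\epsilon\|+\lambda^*\sum_j|\beta_j|\|z_j\|$. ∎

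For $j\in G$, delete the columns in $G\setminus\{j\}$ and compute $r^*$ for this reduced problem. Let $\hat e_j$ be its normalized component orthogonal to $z_j$. If that component vanishes, take a unit vector orthogonal to $z_j$ that depends only on $z_j$. Then $\hat e_j$ is measurable with respect to the $\sigma$-field $\mathcal F_j$ generated by $z_j$, $y$, the columns outside $G$, and the dummies.

Define
$$\mathcal D_j(s):=\{\xi\in h_j^\perp:\ \xi^\top h_l\le s(1-\rho_{jl})\text{ for all }l\in G\}.$$
For $j\ne a$, put $\varsigma_j:=(1+\beta^2\tau_{ja}^2)^{1/2}$ and $\eta_j:=(\beta\tau_{ja}w_{ja}+\epsilon)/\varsigma_j$.

**Lemma 4.** *Under Assumption 1, there are constants $\varepsilon_n\to0$ such that the following hold whp.*

*(a) $\mathcal C^*\cap G\ne\varnothing$.*

*(b) If $\mathcal C^*\cap G=\{j\}$ with $j\ne a$, then $\tau_{ja}\le\varepsilon_n$ and $\eta_j^\top\hat e_j\ge(1-\varepsilon_n)\varsigma_j\sqrt n$.*

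*(c) If $\mathcal C^*\cap G=\{j\}$ with $\rho_{aj}\ge0$, then $W^\top\hat e_j\in\mathcal D_j(s_n)$.*

*Proof.* It suffices to work on the event that $|\mathcal C^*\cap G|\le1$ and $|\mathcal C^*\setminus G|<m$. There, Lemma 3 and Assumption 1 give
$$c^*=o_P(1),\qquad\|r^*\|\le\sqrt n(1+o_P(1)),\qquad\lambda^*=o_P(B).\tag{5}$$

Let $\mu:=\sum_{l\notin G}\beta_lz_l$. For $j\in G$ and a set $S$ of fewer than $m$ indices outside $G$, consider the pairs
$$\big(z_j,\ \mathrm{span}(\mu,\epsilon,X_S)\big),\quad\big(w_{ja},\ \mathrm{span}(\mu,\epsilon,z_j,X_S)\big),\quad\big(\eta_j,\ \mathrm{span}(\mu,z_j,X_S)\big),$$
the last two for $j\ne a$. Each pair consists of a standard Gaussian vector $\chi$ and an independent subspace of dimension at most $m+2$. There are at most $3p^{m+1}$ pairs. Hence, uniformly, $\|\chi\|^2=n(1+o_P(1))$, and the projection of $\chi$ onto the subspace has norm $O_P(\sqrt{m\log p})$. It follows that
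$$\chi^\top f=o_P(n\beta)\tag{6}$$
uniformly over vectors $f$ of norm $O_P(\sqrt n)$ in the subspace. All remainders $f$ below have such a norm, because $\|r(\lambda)\|\le\|y\|$ and $\beta=O(1)$.

(a) Let $\lambda\ge\lambda^*$. Up to the first entry of a member of $G$, the vector $r(\lambda)-\beta z_a$ lies in a subspace of the first type. Thus, uniformly in $j\in G$,
$$z_j^\top r(\lambda)=n\beta(\rho_{aj}+o_P(1)).\tag{7}$$
If $\mathcal C^*\cap G$ were empty, then (7) with $j=a$ and $\lambda=\lambda^*$ would contradict (5).

(b) Here $r^*-\beta\tau_{ja}w_{ja}$ lies in a subspace of the second type, so $w_{ja}^\top r^*=n\beta(\tau_{ja}+o_P(1))$. On the other hand, (5) gives
$$\tau_{ja}w_{ja}^\top r^*=z_a^\top r^*-\rho_{aj}z_j^\top r^*=o_P(n\beta).$$
Hence $\tau_{ja}=o_P(1)$.

The reduced path agrees with the full path down to $\lambda^*$, so $\hat e_j$ is the direction of $r^\perp:=r^*-(x_j^\top r^*)x_j$. The vector $r^\perp-\varsigma_j\eta_j$ lies in a subspace of the third type. Therefore $\eta_j^\top r^\perp=\varsigma_jn(1+o_P(1))$. Divide by $\|r^\perp\|\le\|r^*\|$ and use (5).

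(c) By (b), or trivially if $j=a$, we have $\rho_{aj}=1-o(1)$. By (7), variable $j$ entered with positive sign. Hence $r^*/\|r^*\|=c^*x_j+(1-c^{*2})^{1/2}\hat e_j$, and the inequality $x_l^\top r^*\le\lambda^*$ becomes
$$z_l^\top\hat e_j\le\frac{c^*}{\sqrt{1-c^{*2}}}\,\|z_l\|(1-\hat\rho_{jl}).$$
By Lemmas 2 and 3, the right side is at most $s_n(1-\rho_{jl})$ for all $l$, whp. ∎

### B. Proofs of Theorems 2 and 3

By Lemmas 1 and 4(a), outside an event of probability $o(1)$, selecting $j\in G$ on $\mathcal E$ forces $\mathcal C^*\cap G=\{j\}$.

*Proof of Theorem 3.* The matrix $W\Pi_a$ is independent of $\mathcal F_a$, and $z_a^\top\hat e_a=0$. So $W^\top\hat e_a$ is standard Gaussian on $h_a^\perp$, and it lies in $\mathcal D_a(s_n)$ with probability $\Theta_a(s_n)$. Apply Lemma 4(c). ∎

*Proof of Theorem 2.* Change signs so that $\rho_{aj}\ge0$ for all $j\in G$, and take $\varepsilon=1$ in $s_n$. Note that $s_n\to\infty$ and $s_n=o(B)$. By Lemma 4, the probability in question is at most $o(1)+\sum_jp_j$. The sum runs over $j\ne a$ with $\tau_{ja}\le\varepsilon_n$, and
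$$p_j:=\mathbb P\big(\eta_j^\top\hat e_j\ge(1-\varepsilon_n)\varsigma_j\sqrt n,\ \ W^\top\hat e_j\in\mathcal D_j(s_n)\big).$$
Since there may be very many terms, we bound each one up to a multiplicative error.

*Step 1: Comparison of densities.* Fix $j$. Write $\tau:=\tau_{ja}$, $\xi:=W^\top\hat e_j$, $f_j:=\Pi_jh_a/\tau$ and $B_1:=(1-\varepsilon_n)B$. We have
$$Wf_j=w_{ja}=(\beta\tau\eta_j+w')/\varsigma_j,\qquad w':=(w_{ja}-\beta\tau\epsilon)/\varsigma_j.$$
Here $\eta_j$ is $\mathcal F_j$-measurable, while $w'$ is standard Gaussian and independent of $\mathcal F_j$. Given $\mathcal F_j$, the coordinate $x:=\xi^\top f_j$ is therefore Gaussian with variance $\varsigma_j^{-2}$ and mean $\beta\tau\eta_j^\top\hat e_j/\varsigma_j$. The other coordinates of $\xi$ in $h_j^\perp$ are standard Gaussian and independent of $x$.

On the first event in $p_j$, the mean is at least $B_1\tau$. On $\mathcal D_j(s_n)$, the constraint for $l=a$ gives
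$$x\le s_n(1-\rho_{aj})/\tau\le s_n\tau\le B_1\tau$$
for large $n$. On this range, the conditional density of $x$ is at most $\varsigma_j\varphi(x-B_1\tau)$. With $g\sim\mathcal N(0,I_Q)$, we conclude that
$$p_j\le\varsigma_j\,\mathbb P\big(\Pi_j(g+B_1h_a)\in\mathcal D_j(s_n)\big).\tag{8}$$

*Step 2: Reduction to Theorem 1.* Put $u_l:=h_l-h_a$, so that $\|u_l-u_j\|^2=2(1-\rho_{jl})$. The event in (8) states that, for all $l$,
$$(g-B_1u_j)^\top(u_l-u_j)\le\tfrac12\big(s_n-g^\top h_j+B_1(1-\rho_{aj})\big)\|u_l-u_j\|^2.$$
This event depends only on $\Pi_jg$, so it is independent of $\{g^\top h_j\ge-s_n\}$. The intersection of the two events lies in $\mathcal V_j(B_1,t')$, where $t':=2s_n+B\varepsilon_n^2=o(B)$. Since $\varsigma_j\to1$ uniformly, Theorem 1 gives
$$\sum_jp_j\le\frac{1+o(1)}{1-\bar F(s_n)}\cdot\frac{\bar F\big((B_1-t'/2)\Delta\big)}{\bar F(t'\Delta/2)}.$$
Here $B\Delta=d_n$. Along every subsequence on which $d_n$ converges in $[0,\infty]$, the right side has the same limit as $2\bar F(d_n)$. ∎

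### C. Proof of Theorem 4

Rotate coordinates so that $(h_l-h_a)/\delta\to u_l$. Let $U:=[W_1\cdots W_M]/\sqrt n$, where $W_i$ is the Gaussian matrix of block $i$. The vector $\mathbf g:=\sqrt nU^\top\epsilon/\|\epsilon\|$ is exactly standard Gaussian, and $U^\top U=I+O_P(n^{-1/2})$. Uniformly in $\kappa\in\mathbb R^p$,
$$U^\top(\epsilon+U\kappa)=\mathbf g+\kappa+O_P\big(n^{-1/2}(1+\|\kappa\|)\big).\tag{9}$$
By (4), $\|y-r(\lambda)\|$ is at most the norm of the projection of $y$ onto the column space of $U$. Hence $r(\lambda)=\epsilon+U\kappa(\lambda)$ with $\sup_\lambda\|\kappa(\lambda)\|=O_P(B)$. Fix a block, and let $g$ be its part of $\mathbf g$.

*Step 1: Entry and termination levels.* Until a member of the block enters, its part of $\kappa$ is $Bh_a$. By (9), all members then have $x_l^\top r=B(1+o_P(1))$. So the first member enters with positive sign, at a level $\lambda_0=B(1+o_P(1))$.

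Let $\lambda_k$ be the level at which the first dummy of experiment $k$ enters. Lemma 3 with $m=p$ gives
$$\lambda_k\le\lambda^*\le(1+o_P(1))\sqrt{2\log L}+O_P(1).$$
For deterministic $\ell$, the event $\lambda_k<\ell$ requires $\max|\mathring x^\top r(\ell)|<\ell$, where the maximum is over the $L$ dummies. By (3), $\|r(\ell)\|\ge\sqrt n(1-o_P(1))$. The maximum is thus at least $1-o_P(1)$ times the largest absolute value of $L$ independent standard Gaussians. Consequently,
$$\delta\lambda_k\to t\text{ in probability},\qquad1/\lambda_k=O_P(1),\qquad\lambda_k<\lambda_0\text{ whp}.\tag{10}$$

*Step 2: The path while $j$ is alone.* Suppose that $j$ is the only active member of the block. Write $r(\lambda)-\lambda x_j=\epsilon+U\kappa'$. The block part of $\kappa'$ has the form $B\Pi_jh_a+b'h_j$. Orthogonality to $x_j$ and (9) give $b'=O_P(1)$.

It follows that $\|\kappa'\|=o_P(\sqrt n)$. For $M>1$, this holds because $\beta\to0$. For $M=1$, it holds because $\|\Pi_jh_a\|\to0$. By (9), the block part of $U^\top(r-\lambda x_j)$, which lies in $h_j^\perp$, equals $\Pi_j(g+Bh_a)+o_P(1)$.

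If $d<\infty$ or $j=a$, Lemma 2 now gives, uniformly in $\lambda$,
$$\frac{x_l^\top r(\lambda)-\lambda}{\delta}=(g-du_j)^\top(u_l-u_j)+o_P(1)-\frac{\lambda\delta}2\big(\|u_l-u_j\|^2+o_P(1)\big),\tag{11}$$
where $du_a:=0$. In particular, $x_l^\top r=\lambda(1+o_P(1))+O_P(\delta)$. By (10), whp no second member enters with negative sign before termination.

*Step 3: The outcome.* Let $d<\infty$. At $\lambda_0$, the left side of (11) is nonpositive for all $l$. So whp the first member is the almost surely unique $J$ with $g\in\mathcal V_J(d,d)$.

Let $d=\infty$. If $j\ne a$ entered first, the computation of Step 2 with $l=a$ would give
$$(x_a^\top r(\lambda_0)-\lambda_0)/\delta=B\delta\big(\|u_j\|^2/2+o_P(1)\big)>0,$$
which is impossible. So whp the first member is $J:=a$.

In both cases, $g$ almost surely lies in no set $\mathcal V_j(d,t)$ with $j\neq J$, and not on the boundary of $\mathcal V_J(d,t)$. If $g\in\mathcal V_J(d,t)$, then whp (11) stays negative for all $l\neq J$ down to $\min_k\lambda_k$, and the outcome is $J$. Otherwise, (11) would be positive at $\lambda^*$ for some $l$ if $J$ were still alone, so whp the block is blocked. The parts of $\mathbf g$ are independent, which proves the first claim.

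*Step 4: Calibration.* Let $\mathcal O$ be the set of outcomes. By Lemma 1, every selected set is contained in $\mathcal O$. At $T=1$, we have $\Phi^{\rm DA}=1$ on $\mathcal O$. If $\mathcal O\neq\varnothing$, then (2) gives $\widehat{\rm FDP}\le p/L\le\alpha$. Thus $\widehat{\mathcal A}=\mathcal O$ whp.

In the limit, $\mathcal O$ is nonempty with probability $1-(1-\omega-\theta)^M$. Given the set of blocks that have an outcome, each outcome is wrong with probability $\omega/(\omega+\theta)$. This gives the FDR, and each block contributes its active variable with limiting probability $\theta$. ∎

### D. Proof of Theorem 5

(i) Steps 1–3 above treat each block separately, so they allow different active positions. The sets $\mathcal V_j(0,0)$ cover the space. Hence whp, for each of the finitely many values of $L$, every block has an outcome. Also, whp the blocks are the clusters of some cutoff. At this cutoff, (2) gives $\widehat{\rm FDP}\le p/(LM)\le\alpha$. The calibrated set is therefore nonempty whp.

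The Kullback–Leibler divergence between the data distributions for any two choices of positions is $O(B^2\delta^2)=o(1)$. For uniformly random positions, their joint law with the data and the dummies is thus within $o(1)$ in total variation of a law under which the positions are independent of both. Under that law, the conditional mean of the FDP is $1-1/Q$ whenever the selected set is nonempty.

(ii) Put $c:=u_1^\top u_2$ and $g_l:=g^\top u_l$. Since $c>1/2$, whp the dendrogram merges $1$ and $2$ first. Consider
$$E_1:=\{g_1>0,\ g_2<cg_1\},$$
and define $E_2$ by exchanging the indices. The two events are disjoint. Each has probability $1/4$, because $g_2-cg_1$ is independent of $g_1$.

Whp, variable $a$ enters first. On $E_1$, (11) shows that variable $1$ enters next, with positive sign, at level $(2g_1+o_P(1))/\delta$. Whp this precedes the termination of a given experiment. For $S=\{a,1\}$, formula (3) gives
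$$x_2^\top r(\lambda)-\lambda=x_2^\top P_S^\perp\epsilon-\lambda\,\frac{1+\hat\rho_{a1}-\hat\rho_{a2}-\hat\rho_{12}}{1+\hat\rho_{a1}}.$$
By Lemma 2, the fraction equals $\delta^2(\|u_1-u_2\|^2/4+o_P(1))$, which is positive whp.

The active columns span the image under $U$ of the span of $h_a$ and $(h_1-h_a)/\delta$. Since $U^\top U\to I$ and $h_a^\top(h_l-h_a)/\delta\to0$, the first term equals $\delta(g_2-cg_1+o_P(1))$. On $E_1$ this is negative whp, so variable $2$ cannot enter with positive sign. By (10), it does not enter with negative sign before termination either.

On $E_1$, a given experiment thus has candidate set $\{a,1\}$, up to an event of probability $o(1)$. By Markov's inequality, the relative occurrences of $(a,1,2)$ at $T=1$ tend to $(1,1,0)$ in probability on $E_1$, for any $K_n\le\infty$. With clusters $\{a\},\{1,2\}$ and $v=1/2$, the selected set is $\{1\}$. It is feasible whp, because (2) gives $\widehat{\rm FDP}\le3/L+o_P(1)$.

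For fixed $K$, the calibrated set is therefore nonempty. It cannot contain $a$, because $\mathrm{Gr}(a)$ is either empty or contains $1\in\mathcal C^*$. In both versions of the selector, $\mathrm{FDP}=1$ on $E_1\cup E_2$, up to an event of probability $o(1)$. ∎
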